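\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Body}{\mathcal{C}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\last}{end}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{Scalable perfect sampling without gradients\\ for smooth, strongly log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
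Couplings are widely used to remove the bias of Markov chain Monte Carlo estimates. We use them to remove the bias of the sample itself, in high dimensions and without gradients. Suppose that a target on $\R^d$ has an $m$-strongly convex, $L$-smooth potential, and that $m$, $L$ and an approximate mode are known. We give a coupling-from-the-past algorithm whose output has exactly the target law and which uses $\bigO(\kappa d\log^3(2\kappa d))$ density evaluations in expectation, where $\kappa=L/m$. Up to logarithms, this matches the known cost of one approximate sample from the random walk Metropolis algorithm, and it is optimal in $d$. With gradients, the expected cost falls to $\bigO(\kappa\sqrt d\log^{5/2}(2\kappa d))$. As a consequence, an exactly uniform point of a convex body, given by a membership oracle with inner and outer balls, can be drawn in expected polynomial time. The results assume exact real arithmetic. They rest on a coupling of two chains which is likely to meet conditionally on each bounded trajectory of the first. The coupling is expensive, but it almost never has to be simulated.
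\end{abstract}

\section{Introduction}\label{sec:intro}

Coupling from the past \citep[CFTP;][]{propp1996} turns a Markov chain into an exact sampler, provided one can certify that the chains started from all possible states have coalesced. Such certificates are hard to obtain on continuous spaces of high dimension. Unbiased Markov chain Monte Carlo \citep[MCMC;][]{jacob2020} asks only that two chains meet, and in return it delivers unbiased estimators in place of exact samples.

Even two chains are hard to couple. For the random walk Metropolis (RWM) algorithm, \citet{papp2022} use scaling limits to argue that a coupling must contract the chains before it attempts a meeting, and that contraction is lost unless the acceptance steps are synchronized. Common random numbers achieve this only at step sizes too small for good mixing. The couplings which they propose work at the usual step size, but they need gradients, and the authors point out that this limits their appeal for unbiased MCMC. The underlying question is whether bias can be removed, using density evaluations alone, at a cost comparable to the burn-in of the RWM.

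We answer this question for smooth, strongly log-concave targets, and we do so with exact samples. For condition number $\kappa$, the RWM is known to give an approximate sample after order $\kappa d$ evaluations, up to logarithms \citep{andrieu2024}. Our results, in exact real arithmetic, are as follows.
\begin{itemize}
\item Given the convexity and smoothness constants and an approximate mode, an exact sample can be drawn with $\bigO(\kappa d\log^3(2\kappa d))$ density evaluations in expectation (Theorem~\ref{thm:zero}). No third derivatives are assumed. Order $d$ evaluations are necessary (Proposition~\ref{prop:lower}).
\item If gradients are also available, then $\bigO(\kappa\sqrt d\log^{5/2}(2\kappa d))$ evaluations suffice (Theorem~\ref{thm:first}).
\item The uniform law on a convex body, given by a membership oracle with inner and outer balls, can be sampled exactly in expected polynomial time. The same holds for continuous log-concave densities on the body, with polynomial dependence on a known bound for the range of the log-density (Theorem~\ref{thm:body}).
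\end{itemize}

We are not aware of an earlier exact sampler with polynomial expected cost for these classes. Rejection sampling from a Gaussian envelope can cost $\kappa^{d/2}$. General constructions for continuous spaces \citep{murdoch1998,kendall2004} need a minorization which can be simulated, and they do not supply polynomial bounds in $d$. Multi-marginal couplings \citep{phan2026} coalesce a finite list of chains. The polynomial-time samplers that began with \citet{dyer1991} are approximate, even when their error is controlled pointwise \citep{mangoubi2022}. On finite spaces, \citet{goebel2024}, extending \citet{jerrum1986}, turn rapid mixing into perfect sampling by occasionally computing the output law by brute force. We share their principle of a rare and expensive correction. Their correction is unavailable here, since finitely many evaluations of a density do not determine the output law.

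Our approach is to simulate one chain, the \emph{leader}, and to construct a second chain, the \emph{follower}, conditionally on its trajectory. If the follower is likely to meet the leader from every starting point and along every bounded trajectory, then coalescence of the whole state space can be declared by tossing a fair coin. The follower is needed only when many tosses fail. It can therefore afford common random numbers with extremely small steps, while the leader moves at the usual RWM scale. The chain that we couple is the Gibbs counterpart of the RWM, which has no rejections to synchronize.

Section~\ref{sec:coupling} constructs the coupling. Sections~\ref{sec:zero} and~\ref{sec:first} treat the gradient-free and first-order cases, Section~\ref{sec:body} treats convex bodies, and Section~\ref{sec:discussion} discusses limitations. All proofs are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

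The target is $\pi\propto\exp(-f)$ on $\R^d$. Algorithms use exact real arithmetic and can draw uniform and Gaussian variates. Their \emph{cost} is the number of evaluations of $f$, and in Section~\ref{sec:first} also of $\nabla f$.

\begin{assumption}\label{ass:target}
The potential $f$ is $m$-strongly convex and $\nabla f$ is $L$-Lipschitz, for known $0<m\le L$. The minimizer $x_\star$ of $f$ satisfies $\|x_\star\|\le\sqrt{d/m}$.
\end{assumption}

We rescale so that $m=1$ and $L=\kappa$. Forward differences with spacing $t$ approximate $\nabla f(x)$ to within $\kappa t\sqrt d/2$, so $d+1$ evaluations give the gradient to any prescribed tolerance. Starting from any $x_0$, gradient descent with such differences finds a valid origin for Assumption~\ref{ass:target} at cost $\bigO(\kappa d\log(2+\kappa\{f(x_0)-f(x_\star)\}/d))$.

Fix a step size $0<\eta\le1/(4\kappa)$ and let
\[
U_y(x)=f(x)+\frac{\|x-y\|^2}{2\eta},\qquad R_y\propto\exp(-U_y),\qquad S=\frac d\eta\ge4\kappa d .
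\]
We work with the $\pi$-invariant Gibbs sampler
\begin{equation}\label{eq:gibbs}
Y_t\sim\Nor_d(X_t,\eta I_d),\qquad X_{t+1}\sim R_{Y_t},
\end{equation}
known as the proximal sampler \citep{titsias2018,lee2021,chen2022}. If its second update is replaced by one Metropolis step with proposal $\Nor_d(Y_t,\eta I_d)$, the result is the RWM with proposal variance $2\eta$.

We also use a Bernoulli factory. A \emph{$q$-coin} is a coin which shows heads with probability $q$.

\begin{lemma}[\citealp{huber2016}]\label{lem:factory}
Let $c>1$ and $\varepsilon\in(0,1)$ be known. There is an algorithm which, given independent $q$-coins with $q$ unknown and $cq\le1-\varepsilon$, produces a $cq$-coin. It uses at most $9.5\,c/\varepsilon$ coins in expectation.
\end{lemma}

\section{Couplings which certify coalescence}\label{sec:coupling}

\subsection{The importance of meeting along every trajectory}

Let $K$ be any $\pi$-invariant kernel, one transition of which we call a \emph{block}. Simulating a block from $x$ produces a record $\omega\sim\Gamma(x,\cdot)$ with endpoint $\last(\omega)\sim K(x,\cdot)$. A follower is a kernel $F(\omega,x';\cdot)$ which moves a second state $x'$ after seeing this record.

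\begin{assumption}\label{ass:follower}
There is a set $\Good$ of good records, whose membership can be tested at no cost, such that for all $x,x'\in\R^d$:
\begin{enumerate}
\item[(i)] $\int\Gamma(x,\mathrm d\omega)F(\omega,x';\cdot)=K(x',\cdot)$;
\item[(ii)] $\Gamma(x,\Good)\ge1/2$;
\item[(iii)] $F(\omega,x';\{\last(\omega)\})\ge3/4$ for every $\omega\in\Good$.
\end{enumerate}
\end{assumption}

A bound on a meeting time gives (iii) on average over $\omega$. We require it for each good $\omega$, because it then yields the decomposition
\begin{equation}\label{eq:split}
F(\omega,x';\cdot)=\tfrac12\delta_{\last(\omega)}+\tfrac12F^+(\omega,x';\cdot),
\end{equation}
whose first component does not involve $x'$. The residual $F^+$ can be sampled as follows. Let $q\le1/4$ be the probability that a draw from $F$ misses $\last(\omega)$, and toss a $2q$-coin using Lemma~\ref{lem:factory}. On tails, return $\last(\omega)$. On heads, draw from $F$ until it misses, and return that draw. This takes at most $38+2=40$ draws from $F$ in expectation.

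\begin{algorithm}
\caption{Perfect sampler with $k$ blocks}\label{alg:perfect}
\begin{enumerate}
\item Set $x_0=0$. For $j=1,\dots,k$, draw $\omega_j\sim\Gamma(x_{j-1},\cdot)$ and set $x_j=\last(\omega_j)$. If $\omega_j\in\Good$, \emph{mark} block $j$ with probability $1/2$.
\item If any block is marked, return $x_k$.
\item Otherwise, obtain $x'_0$ from an independent call to this algorithm. For $j=1,\dots,k$, draw $x_j'$ from $F^+(\omega_j,x'_{j-1};\cdot)$ if $\omega_j\in\Good$, and from $F(\omega_j,x'_{j-1};\cdot)$ if not. Return $x'_k$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:abstract}
Under Assumption~\ref{ass:follower}, Algorithm~\ref{alg:perfect} terminates almost surely and its output has law $\pi$. Suppose further that, for all $x,x'$, a draw from $F(\omega,x';\cdot)$ with $\omega\sim\Gamma(x,\cdot)$ has expected cost at most $w(x')$. If $\ell_k$ is the expected cost of Step~1, then the algorithm has expected cost at most
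\[
4\ell_k+160\,k\,(3/4)^{(k-1)/2}\,\|w\|_{L^2(\pi)}.
\]
\end{theorem}

Algorithm~\ref{alg:perfect} is a form of the multigamma coupler of \citet{murdoch1998}. \citet{lee2014} implement that coupler with a Bernoulli factory when the chain has an atom. Here, the leader's endpoint acts as an atom once we condition on its record. Moreover, the leader continues from one block to the next, so a single mark removes all of the follower's work. A follower of polynomial cost is thus paid for by logarithmically many blocks.

\subsection{Contracting from a given point}\label{sec:transport}

Synchronously coupled Langevin diffusions place draws from $R_y$ and $R_{y'}$ within distance $\|y-y'\|/(1+\eta)$ of each other; this contraction is known \citep{lee2021,chen2022}. We need a finite procedure with exact marginals which nearly attains it \emph{given} the draw $x$ from $R_y$. We run a reversible chain from $x$, reverse its path, and reuse the noise of the reversed path. Recovering noise by time reversal is an idea from \citet{fill1998}.

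Let $H\ge S$ be an accuracy parameter. Set $h=H^{-A}$ and $n=\lceil h^{-1}\log(1/h)\rceil$, where $A$ is a large universal constant. Let $\hat g$ be a finite-difference gradient with tolerance $\sqrt h$, and put $b_y(z)=\hat g(z)+(z-y)/\eta$. Given a state $z$ and a noise vector $\xi$, define $(z^+,\xi^+)$ by
\[
z^+=z-hb_y(z)+\sqrt{2h}\,\xi,\qquad z=z^+-hb_y(z^+)+\sqrt{2h}\,\xi^+ .
\]
A \emph{Langevin step for $R_y$} replaces $(z,\xi)$ by $(z^+,\xi^+)$ with probability
\begin{equation}\label{eq:mala}
1\wedge\frac{R_y(z^+)\phi(\xi^+)}{R_y(z)\phi(\xi)},
\end{equation}
where $\phi$ is the standard Gaussian density, and otherwise leaves the pair unchanged. The \emph{transport of $x$ from $y$ to $y'$} is the following procedure, in which all acceptance decisions use fresh uniforms.
\begin{enumerate}
\item Set $z_0=x$. For $i=1,\dots,n$, draw $\xi_i\sim\phi$ and apply a Langevin step for $R_y$ to $(z_{i-1},\xi_i)$, obtaining $(z_i,\tilde\xi_i)$.
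\item Independently draw $z'_n\sim R_{y'}$. For $i=n,\dots,1$, apply a Langevin step for $R_{y'}$ to $(z'_i,\tilde\xi_i)$ and call the new state $z'_{i-1}$. Return $x'=z'_0$.
\end{enumerate}

\begin{proposition}\label{prop:transport}
Let Assumption~\ref{ass:target} hold and let $A$ be a sufficiently large universal constant.
\begin{enumerate}
\item[(i)] For all $y,y'$, if $x\sim R_y$ then $x'\sim R_{y'}$.
\item[(ii)] For all fixed $x,y,y'$ of norm at most $H$,
\[
\Prob\Big(\|x'-x\|\le\frac{\|y-y'\|}{1+\eta}+\frac1H\Big)\ge1-\frac1H.
\]
\end{enumerate}
\end{proposition}

The two Langevin chains may disagree on acceptances. Each disagreement displaces them on the scale $\sqrt h$, which we can make far smaller than the scale $\sqrt\eta$ on which the outer chains must meet.

\subsection{The coupling under consideration}\label{sec:block}

Let $N$ be the smallest positive integer with $(1+\eta)^{N-1}\ge12096\,N^2S^3$, so that $1\le N\eta=\bigO(\log S)$. Set
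\[
\rho=42N^2S,\qquad H=96\rho S^2 .
\]
A block from $x$ starts with one independence Metropolis step with proposal $\zeta\sim\Nor_d(0,4I_d)$, which gives $X_0$. This device for handling distant states is due to \citet{murdoch2000}. The block continues with $N$ steps of~\eqref{eq:gibbs}. Its record is $\omega=(\zeta,X_0,Y_0,\dots,Y_{N-1},X_N)$, with $\last(\omega)=X_N$. The record is \emph{good} if $\|\zeta\|\le4\sqrt d$ and all $X_t$ and $Y_t$ have norm at most $\rho$.

The follower first contracts and then attempts to meet, as in the two-scale couplings of \citet{papp2022}.
\begin{enumerate}
\item From $x'$, take an independence Metropolis step with the same proposal $\zeta$ and a fresh uniform, obtaining $X'_0$.
\item For $t=0,\dots,N-2$, set $Y'_t=X'_t+Y_t-X_t$, and let $X'_{t+1}$ be the transport of $X_{t+1}$ from $Y_t$ to $Y_t'$.
\item For $t=N-1$, use the reflection-maximal coupling \citep{jacob2020}. With probability
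\begin{equation}\label{eq:meet}
1\wedge\exp\big\{(\|Y_t-X_t\|^2-\|Y_t-X'_t\|^2)/(2\eta)\big\},
\end{equation}
set $Y_t'=Y_t$ and return $X_N$. Otherwise, let $Y'_t$ be the reflection of $Y_t$ in the hyperplane which bisects $X_t$ and $X'_t$, and return a draw from $R_{Y'_t}$.
\end{enumerate}

\begin{proposition}\label{prop:block}
Under Assumption~\ref{ass:target}, and for every $\eta\le1/(4\kappa)$, this block and this follower satisfy Assumption~\ref{ass:follower}.
\end{proposition}

It remains to draw from $R_y$ exactly and cheaply. The step size at which this is possible depends on whether gradients are available.

\section{Analysis: gradient-free case}\label{sec:zero}

\subsection{Exact Gibbs updates}

The usual rejection sampler for $R_y$ needs a new gradient at every step, which would cost $d$ evaluations. We instead reuse an old gradient for as long as possible. Given a radius $r$, call $(a,g)$ an \emph{anchor} for $y$ if
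\begin{equation}\label{eq:anchor}
\|g-\nabla f(a)\|\le\kappa r/2\qquad\text{and}\qquad\|y-\eta g-a\|\le r .
\end{equation}
The anchor is \emph{fresh} if the second norm is at most $r/2$. A short fixed-point iteration finds a fresh anchor (Lemma~\ref{lem:anchor}). Checking whether an anchor remains valid at a new $y$ needs no evaluations. In this section we take
\begin{equation}\label{eq:zero-params}
\eta=\frac1{4\kappa d},\qquad\lambda=2\log(11d),\qquad r^2=\frac d{2\lambda\kappa}.
\end{equation}

\begin{proposition}\label{prop:zero}
Under Assumption~\ref{ass:target} and~\eqref{eq:zero-params}, given an anchor for $y$, an exact draw from $R_y$ can be made with $\bigO(1)$ evaluations of $f$ in expectation.
\end{proposition}

The sampler truncates the rejection weight at a constant. The mass lost by truncation is restored by a second branch, which computes a gradient but is chosen with probability below $1/d$.

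\subsection{Perfect sampling}

The leader computes a fresh anchor at the start of each block and whenever its current anchor ceases to be valid. On average, this happens at most once in order $d/\log(2d)$ steps. Taking $k=\bigO(\log S)$ gives our main result.

\begin{theorem}\label{thm:zero}
Under Assumption~\ref{ass:target}, there is an algorithm which uses only evaluations of $f$, whose output has law exactly $\pi$, and whose expected cost is
\[
\bigO\big(\kappa d\,\log(2d)\log^2(2\kappa d)\big).
\]
The implied constant is universal.
\end{theorem}

An RWM chain started from this output is stationary. All of its ergodic averages of integrable functions are then unbiased, and independent replicates can be run in parallel, without gradients at any stage. The dependence on $d$ cannot be improved by more than logarithmic factors, by a standard rotational argument.

\begin{proposition}\label{prop:lower}
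Let $d$ be sufficiently large. Any algorithm which uses only evaluations of $f$, and which is exact for all targets satisfying Assumption~\ref{ass:target} with $m=L=1$, has expected cost at least $d/200$ on one of them.
\end{proposition}

\section{Analysis: first-order case}\label{sec:first}

With exact gradients, the step size can be of order $1/(\kappa\sqrt d)$ up to a logarithm. We take
\begin{equation}\label{eq:first-params}
\lambda=\lceil8\log(2d)\rceil,\qquad\eta=\frac1{\kappa\sqrt{200\,d\lambda}},\qquad r^2=\eta d .
\end{equation}
At this scale, \citet{fan2023} sample $R_y$ approximately by comparing two Gaussian proposals and truncating their relative weight. We restore the truncated mass exactly, with Theorem~\ref{thm:zero} as a rarely used subroutine.

\begin{proposition}\label{prop:first}
Under Assumption~\ref{ass:target} and~\eqref{eq:first-params}, given an anchor for $y$ with $g=\nabla f(a)$, an exact draw from $R_y$ can be made with $\bigO(1)$ evaluations of $f$ in expectation.
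\end{proposition}

\begin{theorem}\label{thm:first}
Under Assumption~\ref{ass:target}, there is an algorithm whose output has law exactly $\pi$, and whose expected number of evaluations of $f$ and $\nabla f$ is
\[
\bigO\big(\kappa\sqrt{d\log(2d)}\,\log^2(2\kappa d)\big).
\]
\end{theorem}

Up to logarithms, this matches the approximate samplers of \citet{fan2023} and \citet{altschuler2024}. Approximate first-order samplers with better dependence on $d$ are now known \citep{chen2026,openai2026}, and we do not match those.

\section{From smooth targets to convex bodies}\label{sec:body}

The sampler of Theorem~\ref{thm:zero} uses values of $f$ in two ways: to form approximate gradients, and to compare a uniform variate with an acceptance probability. Almost surely, each use needs only finitely many digits. The sampler therefore remains exact for a potential that is defined by a convex optimization problem, such as a smoothed distance to a convex body. Write $B_D$ for the ball of radius $D$ about the origin.

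\begin{theorem}\label{thm:body}
Let $\Body\subset\R^d$ be a convex body given by a membership oracle, with $B_1\subseteq\Body\subseteq B_D$ for a known $D$.
\begin{enumerate}
\item[(i)] An exactly uniform point of $\Body$ can be drawn with an expected number of oracle calls and arithmetic operations that is polynomial in $d$ and $\log D$.
\item[(ii)] Let $V:\Body\to[0,b]$ be continuous, convex and given by an evaluation oracle, with $b\ge1$ known. The density proportional to $e^{-V}$ on $\Body$ can be sampled exactly, with an expected number of oracle calls and operations that is polynomial in $d$, $b$ and $\log D$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

For smooth, strongly log-concave targets, an exact sample costs no more than the known burn-in of the RWM, up to logarithms. The conflict between mixing and contraction observed by \citet{papp2022} is avoided because the two tasks are carried out at different step sizes, and only the mixing has to be paid for on a typical run.

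The method has limitations. Its exactness relies on valid values of $m$ and $L$, whereas lagged couplings need no such input and can also diagnose convergence. Our constants are large, our bounds are in expectation, and the rare runs which call the follower are very long. We have made no numerical study. Finally, we couple the Gibbs counterpart of the RWM, and we make no claim about meeting times of the Metropolis kernel itself.

Theorem~\ref{thm:abstract} does not use log-concavity, and it applies to any chain with a follower satisfying Assumption~\ref{ass:follower}. It would be useful to find such followers for hierarchical Gibbs samplers and for the faster first-order methods above. Targets which satisfy only a log-Sobolev inequality appear to need a different idea, since pathwise contraction can fail for them.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Notation}

We write $C$ for a universal constant which may change from line to line, and $u_+=\max(u,0)$. The potential $U_y$ is $\alpha$-strongly convex and $\beta$-smooth, with $\alpha=1+1/\eta$ and $\beta=\kappa+1/\eta$. Its minimizer is denoted by $p(y)$.

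\subsection{Auxiliary results}

The proximal map $p$ is $1$-Lipschitz and fixes $x_\star$. Also, integration by parts shows that a $c$-strongly log-concave vector has mean squared distance at most $d/c$ from its mode. Hence, for $X\sim R_y$,
\begin{equation}\label{eq:facts}
\|p(y)-x_\star\|\le\|y-x_\star\|,\qquad\E\|X-p(y)\|^2\le\eta d,\qquad\E X=y-\eta\,\E\nabla f(X),
\end{equation}
where the last identity is $\E\nabla U_y(X)=0$. Each half-step of~\eqref{eq:gibbs} therefore increases the expected distance to $x_\star$ by at most $\sqrt{\eta d}$. Conditionally on $X_0$, all points of a block satisfy
\begin{equation}\label{eq:moments}
\E\|X_t\|,\ \E\|Y_t\|\le\|X_0\|+(2N+2)\sqrt d .
\end{equation}

\begin{lemma}\label{lem:anchor}
A fresh anchor for $y$ can be found with at most $C(1+\eta\|\nabla f(y)\|/r)$ gradients, each computed to tolerance $\kappa r/2$.
\end{lemma}

\begin{proof}
Start from $a=y$ and iterate $a\leftarrow y-\eta g(a)$, where $g$ is the approximate gradient. The residual $u=\|y-\eta g(a)-a\|$ is initially at most $\eta\|\nabla f(y)\|+r/8$. One iteration replaces it by at most $\eta\kappa(u+r)\le(u+r)/4$. This is at most $3u/4$ while $u>r/2$.
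\end{proof}

\begin{lemma}\label{lem:energy}
Let $v_t=\E[\nabla f(X_{t+1})\mid Y_t]$. The averages of $\E\|v_t\|$ and of $\E\|\nabla f(Y_t)\|$, over the $kN$ steps taken by the leader in Algorithm~\ref{alg:perfect}, are at most $C\sqrt{\kappa d}$.
\end{lemma}

\begin{proof}
Assume that $f(x_\star)=0$, and extend each block by a fictitious point $Y_N\sim\Nor_d(X_N,\eta I_d)$. By~\eqref{eq:facts},
\begin{equation}\label{eq:drift}
Y_{t+1}=Y_t-\eta v_t+M_{t+1},
\end{equation}
where the $M_t$ are martingale differences with conditional second moments at most $2\eta d$. Smoothness gives
\begin{equation}\label{eq:vgrad}
\|v_t-\nabla f(Y_t)\|\le\kappa\big(\eta\|v_t\|+\sqrt{\eta d}\big).
\end{equation}
Since $\eta\kappa\le1/4$, it follows that $v_t^\top\nabla f(Y_t)\ge\|v_t\|^2/2-\kappa^2\eta d$. Using smoothness again,
\begin{align*}
\E[f(Y_{t+1})\mid Y_t]&\le f(Y_t)-\eta v_t^\top\nabla f(Y_t)+\tfrac\kappa2\big(\eta^2\|v_t\|^2+2\eta d\big)\\
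&\le f(Y_t)-\tfrac38\eta\|v_t\|^2+\tfrac54\kappa\eta d .
\end{align*}
The independence step either stays put or moves to $\zeta$. As $f\ge0$, the value of $\E f(Y_0)$ in a block exceeds $\E f(Y_N)$ in the previous block by at most $\E f(\zeta+\sqrt\eta\,\xi)\le3\kappa d$, where $\xi\sim\phi$. In the first block, $\E f(Y_0)\le4\kappa d$. Summing over all steps and using $N\eta\ge1$ gives $\sum\E\|v_t\|^2\le CkN\kappa d$. The Cauchy--Schwarz inequality and~\eqref{eq:vgrad} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:abstract}}

\paragraph{Exactness.}
Run Step~1 and fix any $x_0'$. Define $x'_j$ as in Step~3 until the first marked block, and set $x'_j=x_j$ from that block onwards. Condition on everything before block $j$. If no block has yet been marked, then by~\eqref{eq:split} the law of $x'_j$ is
\[
\int_{\Good^c}\Gamma(x_{j-1},\mathrm d\omega)F(\omega,x'_{j-1};\cdot)+\int_{\Good}\Gamma(x_{j-1},\mathrm d\omega)\big\{\tfrac12\delta_{\last(\omega)}+\tfrac12F^+(\omega,x'_{j-1};\cdot)\big\}=K(x'_{j-1},\cdot).
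\]
If a block has been marked, then $x'_{j-1}=x_{j-1}$ and the same conclusion holds. Hence $(x'_j)$ is a Markov chain with kernel $K$.

Each block is marked with conditional probability at least $1/4$. The probability $\theta$ that none is marked therefore satisfies $\theta\le(3/4)^k$, and it does not depend on $x'_0$. Consequently
\[
K^k(x'_0,\cdot)=(1-\theta)\nu+\theta Q(x'_0,\cdot),
\]
where $\nu$ is the law of $x_k$ given some mark, and $Q(x_0',\cdot)$ is the law of $x'_k$ given none. The depth of the recursion is geometric, so the algorithm terminates, and its output law $\mu$ solves $\mu=(1-\theta)\nu+\theta\mu Q$. By invariance, $\pi$ solves the same equation. The right-hand side is a strict contraction in total variation, so $\mu=\pi$.

\paragraph{Cost.}
Consider one call, excluding the work done inside its recursive call. We may take $x_0'\sim\pi$ independently of Step~1, so that every $x'_j$ has law $\pi$. Work on block $j$ in Step~3 is done only if no block is marked.

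Given everything up to the end of block $j$, the later blocks are all unmarked with probability at most $(3/4)^{k-j}$. Given everything before block $j$, the expected work on that block is at most $40\,w(x'_{j-1})$, by Wald's identity. Let $E_j$ be the event that blocks $1,\dots,j-1$ are unmarked. By the Cauchy--Schwarz inequality, block $j$ contributes at most
\[
40\,(3/4)^{k-j}\,\E\big[w(x'_{j-1})\mathbf 1_{E_j}\big]\le40\,(3/4)^{k-j+(j-1)/2}\|w\|_{L^2(\pi)}\le40\,(3/4)^{(k-1)/2}\|w\|_{L^2(\pi)}.
\]
The call at depth $i\ge0$ is reached with probability $\theta^i$, independently of its own randomness and that of deeper calls. Summing over $j$ and $i$ proves the bound, since $(1-\theta)^{-1}\le4$. \qed

\subsection{Proof of Proposition~\ref{prop:transport}}

\paragraph{Exactness.}
The map $(z,\xi)\mapsto(z,z^+)$ is a bijection which multiplies Lebesgue measure by a constant. In the new coordinates, $(z,\xi)\mapsto(z^+,\xi^+)$ swaps the two arguments, so it is a volume-preserving involution. The Metropolis rule~\eqref{eq:mala} therefore preserves $R_y\otimes\phi$ \citep{tierney1998}.

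If $x\sim R_y$, then $(z_0,\xi_1,\dots,\xi_n)$ has law $R_y\otimes\phi^{\otimes n}$. Step $i$ acts on the state and the $i$th noise vector, and it preserves this product law. Hence $\tilde\xi_1,\dots,\tilde\xi_n$ are independent standard Gaussians. They are independent of $z_n'$ and of the later uniforms, so every $z_i'$ has law $R_{y'}$. This proves (i).

\paragraph{Comparison with the Euler scheme.}
For (ii), write $u\lesssim v$ if $u\le H^Cv$ with $C$ independent of $A$. Recall that $d$, $\kappa$ and $1/\eta$ are at most $H$, and that $H\ge4$. Let $s=h^{-1/12}$, and define
\[
\Psi_y(z,\xi)=z-h\nabla U_y(z)+\sqrt{2h}\,\xi .
\]
For large $A$ we have $h\beta\le1$, so $\Psi_y$ is $(1-h\alpha)$-Lipschitz in $z$. We compare Langevin steps with this map, in the spirit of \citet{bourabee2010}.

The logarithm of the ratio in~\eqref{eq:mala} equals
\[
U_y(z)-U_y(z^+)+\tfrac12(z^+-z)^\top\{b_y(z)+b_y(z^+)\}-\tfrac h4\big\{\|b_y(z^+)\|^2-\|b_y(z)\|^2\big\}.
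\]
We have $\|b_y(z)\|\lesssim1+\|z\|$ and $\|z^+-z\|\lesssim\sqrt h(1+\|z\|+\|\xi\|)$. The probability of rejection is thus at most
\begin{equation}\label{eq:reject}
\tfrac\beta2\|z^+-z\|^2+\sqrt h\,\|z^+-z\|+\tfrac h4\|b_y(z^+)\|^2\lesssim h(1+\|z\|+\|\xi\|)^2 .
\end{equation}
Call the distance between the new state and $\Psi_y(z,\xi)$ the \emph{defect} of the step. It is at most $h^{3/2}$ on acceptance, and it is $\lesssim\sqrt h(1+\|z\|+\|\xi\|)$ on rejection.

Fix a starting point and $n$ deterministic noise vectors. Suppose that these vectors, and the Euler path that they generate through $\Psi_y$, have norms at most $6s$. Run $n$ Langevin steps with the same start and noise, and let $\mathcal D_i$ be the sum of the first $i$ defects. After $i$ steps, the two paths are within $\mathcal D_i$ of each other. While $\mathcal D_{i-1}\le1$ the state has norm at most $7s$, so by~\eqref{eq:reject} the next defect has conditional mean $\lesssim h^{3/2}s^3$. Therefore
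\[
\E[\mathcal D_n\wedge1]\lesssim nh^{3/2}s^3\lesssim h^{1/4}\log(1/h).
\]
For large $A$, Markov's inequality gives
\begin{equation}\label{eq:shadow}
\Prob\{\mathcal D_n>1/(4H)\}\le1/(4H).
\end{equation}
The same statement holds with $y'$ in place of $y$.

\paragraph{The first chain.}
Let $u_0=x$ and $u_i=\Psi_y(u_{i-1},\xi_i)$. By contraction, $\E\|u_i-p(y)\|^2\le\|x-p(y)\|^2+2d\lesssim1$, and $u_i$ is a $\sqrt2$-Lipschitz function of $(\xi_1,\dots,\xi_n)$. Also $\E\|z_n'\|\lesssim1$ by~\eqref{eq:facts}. We apply Gaussian concentration to the $\xi_i$ and $u_i$, and Markov's inequality to $z_n'$. For large $A$, all of these vectors have norm at most $s$, except with probability
\[
2ne^{-s^2/16}+H^C/s\le1/(4H).
\]
By~\eqref{eq:shadow}, outside a further event of probability $1/(4H)$, the first chain has total defect at most $1/(4H)$. We assume both conclusions from now on. Then $\|z_i\|\le2s$. Since $\xi^+=-\xi+\sqrt{h/2}\,\{b_y(z)+b_y(z^+)\}$, we also have $\|\tilde\xi_i\|\le2s$ for large $A$.

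Now read the path backwards. If step $i$ was accepted, then $\|z_{i-1}-\Psi_y(z_i,\tilde\xi_i)\|\le h^{3/2}$. If it was rejected, this distance equals its defect. Hence, for large $A$,
\begin{equation}\label{eq:reverse}
\sum_{i=1}^n\|z_{i-1}-\Psi_y(z_i,\tilde\xi_i)\|\le\frac1{4H}+nh^{3/2}\le\frac1{2H}.
\end{equation}

\paragraph{The second chain.}
Let $u_n'=z_n'$ and $u'_{i-1}=\Psi_{y'}(u'_i,\tilde\xi_i)$. We have $\Psi_{y'}-\Psi_y=h(y'-y)/\eta$ and $\eta\alpha=1+\eta$. Contraction and~\eqref{eq:reverse} then give
\begin{equation}\label{eq:second}
\|u_i'-z_i\|\le3s(1-h\alpha)^{n-i}+\frac{\|y-y'\|}{1+\eta}+\frac1{2H}.
\end{equation}
In particular $\|u'_i\|\le6s$ for large $A$. The second chain uses fresh uniforms, so~\eqref{eq:shadow} applies to it conditionally on $z_n'$ and on the first chain. Thus $\|z_0'-u_0'\|\le1/(4H)$, except with probability $1/(4H)$. At $i=0$, the first term in~\eqref{eq:second} is at most $3sh\le1/(4H)$. Adding the errors and the three exceptional probabilities proves (ii). \qed

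\subsection{Proof of Proposition~\ref{prop:block}}

Every update in a block preserves $\pi$. Given the joint past of the two chains, $Y'_t$ has law $\Nor_d(X'_t,\eta I_d)$. Given also $(Y_t,Y_t')$, the point $X_{t+1}$ has law $R_{Y_t}$. The follower's next point then has law $R_{Y'_t}$, by Proposition~\ref{prop:transport}(i) for $t<N-1$ and by construction for $t=N-1$. This proves Assumption~\ref{ass:follower}(i).

Let $\Phi(x)=f(x)-f(x_\star)-\|x\|^2/8$. The independence step from $x$ accepts surely if $\Phi(x)\ge\Phi(\zeta)$. Assumption~\ref{ass:target} gives $\Phi(x)\ge\|x\|^2/8-d/2$, and it gives $\Phi(\zeta)\le25\kappa d/2$ when $\|\zeta\|\le4\sqrt d$. For such $\zeta$, every state with $\|x\|^2\ge104\kappa d$ accepts. Whatever the two starting points, it follows that
\begin{equation}\label{eq:reset}
\|X_0\|,\ \|X'_0\|\le11\sqrt{\kappa d}\le3S .
\end{equation}
By Markov's inequality, $\|\zeta\|\le4\sqrt d$ with probability at least $3/4$. Given this event, each of the $2N$ later points of the record has expected norm at most $7NS$, by~\eqref{eq:moments}. They all lie in $B_\rho$ with probability at least $1-14N^2S/\rho=2/3$. This proves Assumption~\ref{ass:follower}(ii).

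Finally, fix a good record and any $x'$, and let $\Delta_t=\|X_t'-X_t\|$. Then $\Delta_0\le6S$ by~\eqref{eq:reset}, and $\|Y'_t-Y_t\|=\Delta_t$ for $t<N-1$. As long as each transport satisfies the bound in Proposition~\ref{prop:transport}(ii),
\[
\Delta_t\le6S(1+\eta)^{-t}+2S/H\le7S .
\]
This keeps $X_{t+1}$, $Y_t$ and $Y_t'$ in $B_H$, so the proposition applies to the next transport as well. All transports therefore succeed with probability at least $1-N/H\ge7/8$. In that case our choices of $N$ and $H$ give $\Delta_{N-1}\le1/(24\rho S)$. By~\eqref{eq:meet}, the last step then fails to meet with probability at most
\[
\frac{4\rho\Delta_{N-1}+\Delta_{N-1}^2}{2\eta}\le3\rho S\Delta_{N-1}\le\frac18 .
\]
This proves Assumption~\ref{ass:follower}(iii). \qed

\subsection{Proof of Proposition~\ref{prop:zero}}

Let $\hat x=y-\eta g$ and substitute $x=\hat x+\sqrt\eta\,z$. The density $R_y$ becomes proportional to $e^{-G}\phi$, where
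\[
G(z)=f(\hat x+\sqrt\eta\,z)-f(\hat x)-\sqrt\eta\,g^\top z .
\]
Put $v=\nabla G(0)=\sqrt\eta\{\nabla f(\hat x)-g\}$. By convexity, smoothness and~\eqref{eq:anchor},
\[
v^\top z\le G(z)\le v^\top z+\frac{\|z\|^2}{8d},\qquad\|v\|\le\tfrac32\sqrt\eta\,\kappa r\le(2\lambda)^{-1/2}.
\]

With $d+1$ evaluations we can find $\hat v$ such that $\|\hat v-v\|\le1/(\lambda\sqrt d)$. After projecting onto a ball, we may also assume that $\|\hat v\|\le(2\lambda)^{-1/2}$. We use the elementary bound
\begin{equation}\label{eq:tilt}
(u-e)_+\le e^{1-\lambda}u^\lambda\qquad(u\ge0,\ \lambda\ge1).
\end{equation}
Together with $\|z\|/\sqrt d\le1+\|z\|^2/(4d)$, it gives
\begin{equation}\label{eq:envelope}
(e^{-G(z)}-e)_+\le e^{1-\lambda-\lambda G(z)}\le\mathcal E(z):=\exp\Big(2-\lambda-\lambda\hat v^\top z+\frac{\|z\|^2}{4d}\Big).
\end{equation}
The function $\mathcal E\phi$ is a multiple of a Gaussian density. With $\tau=1-1/(2d)$, its mass is
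\[
I=e^{2-\lambda}\tau^{-d/2}\exp\{\lambda^2\|\hat v\|^2/(2\tau)\}\le\sqrt2\,e^{2-\lambda/2}\le1/d .
\]

Repeat the following trial until it accepts.
\begin{itemize}
\item With probability $e/(e+1/d)$, draw $Z\sim\phi$ and accept it with probability $(e^{-G(Z)}\wedge e)/e$.
\item Otherwise, compute $\hat v$, draw $Z\sim\mathcal E\phi/I$, and accept it with probability $dI\,(e^{-G(Z)}-e)_+/\mathcal E(Z)$.
\end{itemize}
The sub-probability density of an accepted point is
\[
\frac{(e^{-G}\wedge e)+(e^{-G}-e)_+}{e+1/d}\,\phi=\frac{e^{-G}\phi}{e+1/d},
\]
so the output is exact. By Jensen's inequality, a trial accepts with probability at least $e^{-1/8}/(e+1)$. The second branch costs $\bigO(d)$ and has probability below $1/d$, so a trial has expected cost $\bigO(1)$. Wald's identity completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:zero}}

Run Algorithm~\ref{alg:perfect} with the coupling of Section~\ref{sec:block} and the parameters~\eqref{eq:zero-params}. It is exact by Theorem~\ref{thm:abstract} and Propositions~\ref{prop:block} and~\ref{prop:zero}.

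\paragraph{Cost of the follower.}
We have $N,H,n\le S^C$, so the Langevin steps cost at most $S^C$ per block. Each draw from $R_{Y'_t}$ uses a fresh anchor, and by Lemma~\ref{lem:anchor} it has expected cost at most $S^C(1+\|Y'_t\|)$. When $\omega\sim\Gamma(x,\cdot)$, the follower is marginally a block started from $x'$. By~\eqref{eq:moments}, we may therefore take $w(x')=S^C(1+\|x'\|)$, and then $\|w\|_{L^2(\pi)}\le S^C$. Choosing $k$ to be a large enough multiple of $\log S$ makes the second term in Theorem~\ref{thm:abstract} at most $1$.

\paragraph{Cost of the leader.}
Apart from anchors, the leader costs $\bigO(kN)=\bigO(\kappa d\log^2S)$. An anchor which is fresh at $Y_s$ remains valid while $\|Y_t-Y_s\|\le r/2$. If $s<t$ are consecutive times in a block at which anchors are computed, then~\eqref{eq:drift} implies that
\[
1\le\frac{16}{r^2}\Big\|\sum_{i=s+1}^tM_i\Big\|^2+\frac{4\eta}r\sum_{i=s}^{t-1}\|v_i\| .
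\]
These times are stopping times. By optional stopping and Lemma~\ref{lem:energy}, the expected number of anchors is at most
\[
k+\frac{32\,kN\eta d}{r^2}+\frac{CkN\eta\sqrt{\kappa d}}r\le CkN\eta\kappa\lambda,
\]
where we used $d/r^2=2\lambda\kappa$. By Lemmas~\ref{lem:anchor} and~\ref{lem:energy}, the expected number of gradients needed to compute them obeys the same bound. Each gradient costs $d+1$ evaluations. Since $k$ and $N\eta$ are $\bigO(\log S)$, and $S=4\kappa d^2$, the result follows. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\mu$ be uniform on the sphere of radius $\sqrt d$, and let $f(x)=\|x\|^2/2-\mu^\top x$. An evaluation reveals one linear functional of $\mu$. If the expected cost is below $d/200$ for every $\mu$, then with probability at least $0.9$ the algorithm stops within $q=\lfloor d/20\rfloor$ evaluations.

Truncate the algorithm there. Orthonormalize its query points and its output $X$ in order, padding to $q+1$ vectors. By rotational invariance, the coordinates of $\mu$ along these adaptively chosen vectors have the same law as its first $q+1$ coordinates. The projection of $\mu$ onto their span thus has mean squared norm $q+1$. For large $d$, its squared norm is below $d/3$ with probability at least $0.8$. Hence $(\mu^\top X)^2\le d\|X\|^2/3$ with probability at least $0.7$.

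On the other hand, if $X\sim\Nor_d(\mu,I_d)$ then $(\mu^\top X)^2/(d\|X\|^2)\to1/2$ in probability as $d\to\infty$. This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:first}}

Again let $\hat x=y-\eta g$ and $x=\hat x+\sqrt\eta\,z$. We must sample from the density proportional to $e^{-G}\phi$, where we now choose the additive constant so that
\[
G(z)=f(x)-f(a)-\nabla f(a)^\top(x-a).
\]
Let $\gamma=\eta\kappa=(200d\lambda)^{-1/2}$ and $z_0=(a-\hat x)/\sqrt\eta$. Then $G$ is convex and $\gamma$-smooth, and
\[
\|z_0\|\le\sqrt d,\qquad0\le G(z)\le\tfrac\gamma2\|z-z_0\|^2,\qquad\|\nabla G(z)\|\le\gamma\|z-z_0\| .
\]

\paragraph{Tilted distributions.}
For $|t|\le\lambda$, let $\nu_t=e^{-tG-\psi(t)}\phi$, where $\psi(t)$ normalizes the density. Since $\lambda\gamma\le1/2$, the potential of $\nu_t$ is $\frac12$-strongly convex and $\frac32$-smooth. Its gradient at the origin has norm at most $\sqrt d/2$, so its minimizer has norm at most $\sqrt d$. By Theorem~\ref{thm:zero}, we can sample $\nu_t$ exactly at expected cost $\bigO(d\log^3(2d))$.

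We also have $\E_{\nu_t}\|Z-z_0\|^2\le(\sqrt{2d}+2\sqrt d)^2\le12d$. This bound and the Poincar\'e inequality for strongly log-concave measures give
\[
\E_{\nu_t}G\le6\gamma d\le d/2,\qquad\psi''(t)=\Var_{\nu_t}(G)\le2\,\E_{\nu_t}\|\nabla G\|^2\le24\gamma^2d .
\]
Let $W(z,z')=e^{G(z')-G(z)}$ and $M(t)=e^{\psi(t)+\psi(-t)}$, so that $W^t\,\phi\otimes\phi=M(t)\,\nu_t\otimes\nu_{-t}$. We have $M(0)=1$, and $M\ge1$ by convexity of $\psi$. For $0\le t\le\lambda$,
\begin{equation}\label{eq:logM}
(\log M)'(t)=\psi'(t)-\psi'(-t)\le48\gamma^2d\lambda\le1/4 .
\end{equation}

\paragraph{A coin with probability $M(\lambda)e^{-\lambda/2}$.}
Let $u=1/d$ and $t\in\{0,u,\dots,\lambda-u\}$. Then
\[
\frac{M(t+u)}{M(t)}=\frac{q_1}{q_2},\qquad q_1=\E_{\nu_t}e^{-uG},\qquad q_2=\E_{\nu_{-t-u}}e^{-uG}\ge\frac12 .
\]
As $G\ge0$, one tilted sample gives a $q_1$-coin or a $q_2$-coin. Lemma~\ref{lem:factory} gives a $\frac43(1-q_2)$-coin from $\bigO(1)$ samples. Draw $J$ with $\Prob(J=j)=\frac14(\frac34)^j$ for $j\ge0$, and toss $J$ such coins and one $q_1$-coin. All of them show heads with probability
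\[
\frac{q_1}4\sum_{j\ge0}(1-q_2)^j=\frac{q_1}{4q_2}.
\]
Apply Lemma~\ref{lem:factory} to this event with $c=4e^{-u/2}$. By~\eqref{eq:logM}, the resulting probability $e^{-u/2}q_1/q_2$ is at most $e^{-u/4}$, so $\bigO(d)$ tosses suffice in expectation.

The $\lambda d$ coins obtained in this way, one for each $t$, all show heads with probability $M(\lambda)e^{-\lambda/2}$. Their total expected cost is $\bigO(\lambda d^3\log^3(2d))=\bigO(d^4)$.

\paragraph{The sampler.}
Repeat the following trial until it accepts.
\begin{itemize}
\item With probability $1/(1+e^{-\lambda/2})$, draw $(Z,Z')\sim\phi\otimes\phi$ and accept with probability $(W\wedge e)/e$.
\item Otherwise, toss the coin above, and reject on tails. On heads, draw $(Z,Z')\sim\nu_\lambda\otimes\nu_{-\lambda}$ and accept with probability $(W-e)_+/(e^{1-\lambda}W^\lambda)$. This is at most $1$ by~\eqref{eq:tilt}.
\end{itemize}
The sub-probability density of an accepted pair is
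\[
\frac{(W\wedge e)+(W-e)_+}{e(1+e^{-\lambda/2})}\,\phi\otimes\phi=\frac{M(1)}{e(1+e^{-\lambda/2})}\,\nu_1\otimes\nu_{-1}.
\]
Thus the accepted $Z$ has the required law $\nu_1$, and a trial accepts with probability at least $1/(2e)$. The second branch has probability at most $(2d)^{-4}$, so a trial has expected cost $\bigO(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:first}}

Use the parameters~\eqref{eq:first-params}, and compute a fresh anchor with exact gradients at every step. Exactness and the bound on the follower's cost follow as for Theorem~\ref{thm:zero}, with Proposition~\ref{prop:first} in place of Proposition~\ref{prop:zero}. We again take $k=\bigO(\log S)$, where $\log S=\bigO(\log(2\kappa d))$. By Lemmas~\ref{lem:anchor} and~\ref{lem:energy}, the leader has expected cost at most
\[
CkN\big(1+\eta\sqrt{\kappa d}/r\big)=CkN(1+\sqrt{\eta\kappa})=\bigO(\eta^{-1}\log^2S),
\]
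which is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:body}}

We use two consequences of the ellipsoid method \citep[Chapter~4]{gls1988}. Both are deterministic, and both apply to a convex body with a membership oracle and known inner and outer balls. First, an affine map which brings the body between $B_1$ and $B_{(d+1)\sqrt d}$ can be found in time polynomial in $d$ and $\log D$. We may therefore assume that $D\le(d+1)\sqrt d$. Second, for $x\in B_{4D}$, the distance $\dist(x,\Body)$ can then be computed to within $\varepsilon$ in time polynomial in $d$ and $\log(1/\varepsilon)$.

\paragraph{A smooth envelope.}
Let $\chi(u)=u^2/2$ for $|u|\le1$, and $\chi(u)=|u|-1/2$ otherwise. Define
\[
f_1(x)=\chi\big(2d\dist(x,\Body)\big),\qquad f_2(x)=2\chi\big(2d\dist(x,B_D)\big)-1,
\]
\[
\sigma(s,t)=\tfrac12\big\{s+t+\chi(s-t)+\tfrac12\big\},\qquad f(x)=\sigma\big(f_1(x),f_2(x)\big)+\frac{\|x\|^2}{2D^2}.
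\]
The functions $f_1$ and $f_2$ are convex, $\bigO(d)$-Lipschitz and $\bigO(d^2)$-smooth. The function $\sigma$ is convex and nondecreasing in each argument, with a bounded, Lipschitz gradient. It satisfies $\sigma(s,t)\ge\max(s,t)$, with equality when $|s-t|\ge1$.

It follows that $f$ satisfies Assumption~\ref{ass:target} with $m=D^{-2}$, $L=Cd^2$ and $x_\star=0$. On $\Body$ we have $f(x)=\|x\|^2/(2D^2)$. Outside $B_{4D}$ we have $f_2\ge f_1+1$, so $f$ is explicit there. Hence $f(x)$ can be computed to within $\varepsilon$ in time polynomial in $d$ and $\log(1/\varepsilon)$, uniformly in $x$.

Since $f\ge2d\dist(\cdot,\Body)-1/2$ and $\Body+B_t\subseteq(1+t)\Body$,
\[
\int e^{-f}\le e^{1/2}\vol(\Body)\int_0^\infty e^{-u}\Big(1+\frac u{2d}\Big)^d\mathrm du\le2e^{1/2}\vol(\Body).
\]
Draw $X$ from the density proportional to $e^{-f}$, and accept it with probability $\mathbf 1_\Body(X)\exp\{\|X\|^2/(2D^2)-1/2\}$. An accepted point is exactly uniform on $\Body$, and the acceptance probability is at least $1/(2e)$.

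\paragraph{Approximate values suffice.}
We now run the sampler of Theorem~\ref{thm:zero} using only approximate values of $f$. Every gradient tolerance in that sampler is at least $S^{-C}$. Finite differences of values with error $S^{-C}$, for a larger $C$, meet these tolerances. The resulting $\hat g$ is a fixed deterministic function, which is all that Proposition~\ref{prop:transport}(i) requires of it.

All other uses of $f$ compare a fresh uniform with an acceptance probability, and this probability is an $\bigO(1)$-Lipschitz function of two values of $f$. This is immediate except in the second branch of Proposition~\ref{prop:zero}. There, the probability is zero if $\mathcal E(Z)<e$, by~\eqref{eq:envelope}. Otherwise it equals $1\wedge c\,(e^{-G(Z)}-e)_+$ for a known $c\le1/e$, which is $2$-Lipschitz in $G(Z)$.

We decide each comparison by computing the values to within $2^{-j}$ for $j=1,2,\dots$, until the answer is certain. Level $j$ is reached with probability $\bigO(2^{-j})$, so each comparison is decided exactly in expected polynomial time. Since $\kappa=\bigO(d^2D^2)$, the expected number of comparisons and gradients is polynomial in $d$, as is the remaining arithmetic. This proves (i).

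\paragraph{Log-concave densities.}
For (ii), let $n=\lceil2b^2\rceil$ and consider the convex body
\[
\{(x,u)\in\Body\times\R^n:\|u\|\le1-V(x)/n\}.
\]
It lies between the balls of radii $1/2$ and $D+1$, so after rescaling we can sample it uniformly by (i). The $x$-marginal is proportional to $(1-V/n)^n$. This function lies between $e^{-1/2}e^{-V}$ and $e^{-V}$, because $-t-t^2\le\log(1-t)\le-t$ on $[0,1/2]$. Accept $x$ with probability $e^{-1/2-V(x)}\{1-V(x)/n\}^{-n}$, which lies in $[e^{-1/2},1]$. The accepted point has the required law. \qed

\end{document}
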